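# The Optimal Contraction Factor for Bayesian Location Estimation with Range-Dependent Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how fast the mean-squared error of a location estimate can contract when the noise of a mobile sensor is proportional to its range. For a broad class of sensors in any dimension $d$, the least error after $n$ measurements is $\alpha^n e^{O(\sqrt n)}$. Bounds of horizon $N$ enclose $\alpha$ to within $O(N^{-1/2})$, which makes it computable, and a histogram filter with $\kappa$ cells attains it to within $O(\kappa^{-1/(d+4)})$. For Gaussian noise of relative size $\sigma$, we prove that $1/\alpha=\sigma^{-2}+1+2/d+4/d^2+o(1)$ as $\sigma\to0$, and that $1/\alpha\to\sigma^{-2}+1$ as $d\to\infty$. In the scalar case, $\alpha^{-1/2}$ is the stabilization threshold under multiplicative observation noise, whose computation Ding, Peres, Ranade and Zhai left open. Its square is $\sigma^{-2}+7+o(1)$, against $\sigma^{-2}+1$ for linear control.**

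## I. Introduction

We study the estimation of a location $\theta\in\mathbb R^d$ from measurements such as

$$z_n=\theta+\frac{\sigma}{\sqrt d}\,|\theta-u_n|\,\xi_n, \tag{1}$$

where the $\xi_n$ are independent standard normal vectors and the sensor position $u_n$ is chosen from earlier measurements.

A robot that approaches its target improves its own measurements, so its error can fall geometrically. We ask for the best possible ratio, and for the size of a belief representation that nearly attains it.

### A. Brief Literature Survey

De, Ribeiro, Moran and Koditschek [1] analyze a scalar histogram filter with dependent measurements, motivated by range-dependent sensors. They take the noise level to be determined by the past, and assume that each Bayes update multiplies the mean-squared error (MSE) by at most some $\alpha<1$. From this they obtain convergence to an error floor with a growing partition, and they propose merging cells as future work. Here the noise depends on the true range, and $\alpha$ is the unknown.

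The closest earlier work is by Ding, Peres, Ranade and Zhai [2], who study the system

$$X_{n+1}=aX_n-C_n,\qquad Y_n=Z_nX_n,\qquad X_0\sim N(0,1). \tag{2}$$

The gains $Z_n$ are i.i.d., and the control $C_n$, a function of $Y_0,\dots,Y_n$, must keep $\mathsf E X_n^2$ bounded. As they observe, this is an active estimation problem for $X_0$. For $Z_n\sim N(1,\sigma^2)$ they prove that linear control succeeds exactly when $a^2\le1+\sigma^{-2}$, that nonlinear control does slightly better, and that all control fails for sufficiently large $a$. They leave open the computation of tight upper and lower bounds on the threshold.

Later work gives further nonlinear controllers [3], [4], but to our knowledge no matching converse. Multiplicative noise on the actuator, in contrast, admits a single-letter solution [5].

General theory does not supply the answer. Dynamic programming solves partially observed problems of finite horizon [6], but their long-run values cannot in general be approximated by any algorithm, even with finitely many states [7].

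### B. Organization and Contributions of this Paper

The contributions are:

(a) upper and lower bounds on the optimal contraction factor (Sections II and III), and a proof that they meet at an explicit rate (Theorem 9), which makes the threshold of (2) computable (Corollary 10);

(b) a histogram filter that refines and merges a bounded number of cells, has no error floor, and approaches the optimal factor polynomially in the cell count (Section IV);

(c) closed forms for Gaussian noise in the limits of high dimension and low noise (Section V).

The main difficulty in (a) is that events of exponentially small probability can dominate the MSE. We must turn a lower bound into a working estimator using $o(N)$ extra measurements, while failing with probability well below $\alpha^N$.

## II. Model Assumptions

Given $\theta$ and the past, the reading $y_n\in\mathbb R^m$ has density $\ell(y\mid\theta-u_n)$. If $u_n=\theta$ the reading is $0$, which has probability zero when the prior has a density. A *policy* chooses each $u_n\in\mathbb R^d$, and a final estimate, as measurable functions of earlier readings and an independent random seed.

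We assume that there is a $K\ge1$ such that the following hold for all $x\ne0$, $t\ge0$ and $y\sim\ell(\cdot\mid x)$.

1) *Scaling.* For $\lambda>0$, $\lambda y\sim\ell(\cdot\mid\lambda x)$.

2) *Tails.* $\Pr(|y|<e^{-t}|x|)\le Ke^{-t/K}$ and $\Pr(|y|>e^{t}|x|)\le Ke^{-t^2/K}$.

3) *Regularity.* There is a $G=G(x,y)\ge0$ with $\Pr(G>t)\le Ke^{-t/K}$ and
$$\left|\log\frac{\ell(y\mid x')}{\ell(y\mid x)}\right|\le G\,\frac{|x'-x|}{|x|}\qquad\text{whenever }|x'-x|\le|x|/2.$$

Three examples follow, with $\xi$ standard normal and $G$ given up to a constant factor.

- The *position sensor* (1), with $y_n=z_n-u_n$, has $G=1+|\xi|^2$.
- The log-normal *signal-strength sensor* $y=|x|e^{\sigma\xi}$ has $G=1+|\xi|$.
- The scalar sensor $y=Zx$ has $G=1+|Z|^{\deg\phi}$ if $Z$ has density $e^{-\phi}$ for a polynomial $\phi$. This is the class of [2, Theorem 1.1].

Through Section IV, $c$ denotes a constant that can be computed from $d$ and $K$ and may change between occurrences.

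Regularity has two consequences. Since $\mathsf EG\le K^2$,

$$d_{\rm tv}\big(\ell(\cdot\mid x),\ell(\cdot\mid x')\big)\le K^2\frac{|x'-x|}{|x|}\qquad\text{for }|x'-x|\le|x|/2. \tag{3}$$

Since $\mathsf Ee^{G/2K}\le1+K$, any $N$ adaptively placed readings satisfy

$$\Pr(G_1+\dots+G_N>t)\le(1+K)^Ne^{-t/2K}. \tag{4}$$

### A. MSE Contracting Policies

**Definition 1** (Upper Bound). Let $U_N$ be the infimum of those $U$ for which some $N$-step policy satisfies $\mathsf E_\theta|\widehat\theta_N-\theta|^2\le U|\theta|^2$ for every $\theta\in\mathbb R^d$.

The sequence $U_N$ is nonincreasing and at most $1$. We can run one policy, move the origin to its estimate, and run another with a fresh seed. Hence

$$U_{N+M}\le U_NU_M. \tag{5}$$

## III. Approximate Representations

In this section $\theta$ is uniform on $\mathcal X=[0,1)^d$, and $p_N$ is its posterior density after $N$ readings. We write $\pi_Q$ for the uniform density on a cube $Q$.

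### A. Lower Histograms

**Definition 2** (Lower Bound). For an integrable $p\ge0$ on $\mathcal X$, let $p^{(j)}$ be the histogram equal to the essential infimum of $p$ on each dyadic cube of side $2^{-j}$. Set

$$\Psi(p)=\frac34\sum_{j\ge0}4^{-j}\int p^{(j)},\qquad L_N=\inf_{\text{policies}}\mathsf E\,\Psi(p_N).$$

The functional $\Psi$ is monotone, positively homogeneous and superadditive. With $p^{(-1)}=0$, write $p^{(j)}-p^{(j-1)}=\sum w_Q\pi_Q$, summing over cubes of side $2^{-j}$. Then $w_Q\ge0$, and summing over all levels gives

$$p\ge\sum_Qw_Q\pi_Q,\qquad\Psi(p)=\sum_Qw_Q\,\mathrm{side}(Q)^2. \tag{6}$$

Thus $\Psi$ measures the error that would remain if we were told which uniform component contains $\theta$. The idea of revealing a dyadic cell comes from [2].

**Proposition 3.** *We have $L_{N+M}\ge L_NL_M$. Every $N$-step policy has MSE at least $dL_N/12$, and $L_N\le U_N$.*

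*Proof.* Fix the seed and the first $N$ readings. Let $\ell_{\mathbf y}(\theta)$ be the likelihood of the next $M$ readings $\mathbf y$. By (6),

$$\mathsf E[\Psi(p_{N+M})\mid\text{past}]=\int\Psi(p_N\ell_{\mathbf y})\,\mathrm d\mathbf y\ge\sum_Qw_Q\int\Psi(\pi_Q\ell_{\mathbf y})\,\mathrm d\mathbf y.$$

Map $Q$ onto $\mathcal X$ by translation and dilation. By the scaling assumption, the continuation becomes an $M$-step policy on $\mathcal X$, so the last integral is at least $\mathrm{side}(Q)^2L_M$. The sum is therefore at least $\Psi(p_N)L_M$, which proves the first claim.

The second moment of $\pi_Q$ about any point is at least $d\,\mathrm{side}(Q)^2/12$, so (6) gives the second claim. For the third, put the origin of Definition 1 at the center of $\mathcal X$ and average over $\theta$. □

Define the *closest approach* and its optimal mean square by

$$\rho=\min\{1,|\theta-u_1|,\dots,|\theta-u_N|\},\qquad M_N=\inf_{\text{policies}}\mathsf E\rho^2.$$

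The next result says that a policy can make $\Psi$ small only by visiting a point near $\theta$.

**Proposition 4.** *We have $L_1\ge1/c$ and $M_N\le cN^2L_N$.*

*Proof.* Let $t\ge1$, and let $B$ be the event $\sum_{i\le N}G_i\le t$. On $B$, the log-likelihood changes by at most $1/2$ within distance $\rho/2t$ of $\theta$. Take the least $j$ with $\sqrt d\,2^{-j}\le\rho/2t$. Then

$$p_N^{(j)}(\theta)\ge e^{-1/2}p_N(\theta),\qquad 2^{-j}\ge\frac{\rho}{4\sqrt d\,t}.$$

Keep only this term of $\sum_j4^{-j}p_N^{(j)}(\theta)$ and integrate. This gives

$$\mathsf E\rho^2\le ct^2\,\mathsf E\Psi(p_N)+\Pr(B^c).$$

For $N=1$ we have $\Pr(\rho<1/4)\le1/2$, so $\mathsf E\rho^2\ge1/32$. By (4), a constant $t$ makes $\Pr(B^c)\le1/64$, and the first claim follows. For general $N$, the choice $t=cN$ makes $\Pr(B^c)\le L_1^N\le L_N$. □

From now on $\varepsilon_N=e^{-c_0N}$, where $c_0$ is chosen by Propositions 3 and 4 so that

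$$\varepsilon_N\le e^{-N}L_N. \tag{7}$$

### B. Refining Histograms

Fix a horizon $N$. Let $\eta=1/(2\sqrt N)$ and $D=c_1N$. The integer $c_1$ is chosen so that every error term below of the form $\mathrm{poly}(N)2^{-D}$ is at most $\varepsilon_N$.

**Definition 5** (Update). A histogram $q$ consists of a partition of $\mathcal X$ into dyadic cubes $Q$, with masses $q(Q)\ge0$. Its update $\mathcal A_{u,y}q$ is formed as follows.

1) While some cell has side greater than $2^{-D}$ and $\mathrm{diam}(Q)>\eta\,\mathrm{dist}(u,Q)$, split it into $2^d$ cells of equal mass.

2) Multiply the mass of each cell $Q$ by $\ell(y\mid\overline Q-u)$, where $\overline Q$ is its center.

Let $\mathcal U=2^{-2D}(\mathbb Z+\tfrac12)^d\cap[-2^D,2^D]^d$. This finite set contains no cell center. Define

$$V_0(q)=\sum_Qq(Q)\,\mathrm{side}(Q)^2,\qquad V_{j+1}(q)=\min_{u\in\mathcal U}\int V_j(\mathcal A_{u,y}q)\,\mathrm dy, \tag{8}$$

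and let $H_N$ be the value of $V_N$ at the one-cell histogram of mass $1$. The *histogram policy* starts from that histogram and always takes the first minimizer in (8). Its choice depends only on the current histogram and the number of steps remaining.

**Proposition 6.** *The histogram policy uses at most $cN^{2+d/2}$ cells. Its closest approach and its value satisfy*

$$\mathsf E\rho^2\le e^{c\sqrt N}(H_N+\varepsilon_N),\qquad H_N\le e^{c\sqrt N}L_N.$$

*Proof.* One sensor position splits at most $c\eta^{-d}$ cubes at each of $D$ levels. There are $N$ positions, which gives the cell count. We prove the inequalities in four steps.

1) *A surrogate model.* Suppose that each reading is drawn as if $\theta$ were at the center of its current cell, after splitting. Write $\mathsf E'$ for expectation in this model. The histogram is then exactly the unnormalized posterior. Let $S$ be the side of the final cell containing $\theta$. By backward induction, the histogram policy minimizes $\mathsf E'S^2$ among policies with positions in $\mathcal U$, and the minimum is $H_N$.

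2) *Cell size and closest approach.* The splitting rule gives $S\le\rho+2^{-D}$. Conversely, either $S=1$, or some $u_i$ split the parent of the final cell, in which case $|\theta-u_i|\le2\sqrt d\,S(1+1/\eta)$. Hence $\rho\le c\sqrt N\,S$.

3) *Comparison of the models.* Fix any policy with positions in $\mathcal U$. Let $x_i$ and $x_i'$ be the true and surrogate displacements. If $\rho\ge\rho_0:=\sqrt d\,2^{-D}/\eta$, the cell containing $\theta$ at step $i$ has diameter at most $\eta|x_i|$. Therefore
$$|x_i'-x_i|\le\eta\min\{|x_i|,|x_i'|\}.$$
In either model, (4) gives $\sum G_i\le cN$ except with probability $\varepsilon_N$, where $G_i$ is evaluated at that model's displacement. When both conditions hold, that model's joint density is at most $e^{c\eta N}$ times the other's. Since $\rho\le1$ and $\rho_0^2\le\varepsilon_N$,
$$\mathsf E\rho^2\le e^{c\sqrt N}\mathsf E'\rho^2+2\varepsilon_N,$$
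and the same holds with $\mathsf E$ and $\mathsf E'$ exchanged. With steps 1 and 2, this proves the first inequality.

4) *Restriction to $\mathcal U$.* We imitate an arbitrary policy. A requested position in $[-2^D,2^D]^d$ is rounded to $\mathcal U$. For any other request $u$, we place the sensor anywhere in $\mathcal U$ and give the policy a simulated reading from $\ell(\cdot\mid-u)$.

By (3), the two runs can be coupled until the first request within $2^{-D}$ of $\theta$, with failure probability at most $cN2^{-D}$. If the coupling succeeds, the new closest approach is at most $\rho+2^{1-D}$, whether or not such a request occurs. So some policy with positions in $\mathcal U$ has $\mathsf E\rho^2\le2M_N+2\varepsilon_N$.

Steps 1–3 now give $H_N\le e^{c\sqrt N}(M_N+\varepsilon_N)$. Proposition 4 and (7) complete the proof. □

## IV. A Nearly Optimal Bayes Filter using Histograms

The histogram policy needs a cube that contains $\theta$. It also only visits a point near $\theta$, without identifying which point that was. We supply the cube and identify a good point using $O(\sqrt N)$ extra readings.

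### A. Implementation in Blocks

Fix an $N$-step policy on $\mathcal X$, an integer $k\ge1$ and a margin $b>0$. A *block* takes $N'=N+3k-1$ readings in three phases.

*1) Ranging:* Take $k$ readings at the origin, and set $s=e^b\max|y_i|$. If $s=0$, stay at the origin and output it.

*2) Filtering:* Draw a point uniformly from $[-s,s]^d$. Run the given policy, rescaled, on the cube of side $4s$ centered at that point.

*3) Selection:* The *candidates* are the origin and the $N$ positions of the second phase. The *score* of a candidate is the largest $|y|$ read there so far. Repeat $2k-1$ times: select a candidate of lowest score and take a reading there. Output the coordinatewise median of the selected positions, projected onto the ball $\mathsf B(0,s)$.

The filter repeats this block with the histogram policy. After each block it moves the origin to the output and merges all cells into one. Besides the histogram, it stores $O(N)$ positions and scores.

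### B. Convergence Proof

Call a reading at displacement $x$ *low* if $|y|<e^{-b}|x|$ and *high* if $|y|>e^b|x|$. Call a block *good* if it has no high reading and fewer than $k$ low ones. By the tail assumption and a union bound, a block fails to be good with probability at most

$$\beta=N'Ke^{-b^2/K}+\binom{N'}{k}\big(Ke^{-b/K}\big)^k. \tag{9}$$

Lemma 7 treats the low readings as a bounded number of lies, as in [8]. Lemma 8 bounds the error of one block, and Theorem 9 is the main result.

**Lemma 7.** *Let $\Delta$ be the distance from $\theta$ to the nearest candidate. In a good block, $|\theta|\le s\le e^{2b}|\theta|$, and the output is within $\sqrt d\,e^{2b}\Delta$ of $\theta$.*

*Proof.* None of the first $k$ readings is high, and at least one is not low. This gives the bounds on $s$.

The nearest candidate always has score at most $e^b\Delta$, so the same is true of every candidate at the moment it is selected. If a selected candidate is farther than $e^{2b}\Delta$ from $\theta$, its latest reading was therefore low. Each selection is followed by a new reading at that candidate, so different selections have different latest readings. At most $k-1$ selections are thus farther than $e^{2b}\Delta$.

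The remaining selections form a majority, so each coordinate of the median is within $e^{2b}\Delta$ of the corresponding coordinate of $\theta$. Projection onto a ball containing $\theta$ cannot increase the error. □

**Lemma 8.** *Let $\mathsf E\rho^2$ be the mean-square closest approach of the given policy under the uniform prior. For every $\theta$, the output of a block satisfies*

$$\mathsf E_\theta|\widehat\theta-\theta|^2\le c\left(e^{8b}\,\mathsf E\rho^2+e^{2b}\sqrt{k\beta}\right)|\theta|^2.$$

*Proof.* The case $\theta=0$ is immediate. Otherwise, condition on a first phase with $|\theta|\le s\le e^{2b}|\theta|$. The random center makes the rescaled target uniform on a subcube of $\mathcal X$ of side $1/2$, so its density is at most $2^d$. Also $\Delta\le4s\rho$, because the origin is a candidate. By Lemma 7, good blocks contribute at most the first term.

The error never exceeds $s+|\theta|$, and the tail assumption gives $\mathsf Es^4\le cke^{4b}|\theta|^4$. The Cauchy–Schwarz inequality bounds the contribution of the other blocks by the second term. □

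**Theorem 9.** *For every sensor satisfying the assumptions of Section II, there is an $\alpha\in(0,1)$ with the following properties.*

1) *For every $N\ge1$,*
$$L_N\le\alpha^N\le U_N\le e^{c\sqrt N}L_N,\qquad\big|H_N^{1/N}-\alpha\big|\le\frac c{\sqrt N}.$$

2) *Suppose that the prior has a finite second moment and a density bounded away from zero on some cube. The least MSE of any $n$-step policy is $\alpha^ne^{O(\sqrt n)}$.*

3) *For every $\kappa\ge c$, the filter of Section IV-A can be run with at most $\kappa$ cells so that, for all $\theta$ and $n$,*
$$\mathsf E_\theta|u_n-\theta|^2\le c_\kappa\left(\alpha+c\,\kappa^{-1/(d+4)}\right)^n|\theta|^2,$$
*where $c_\kappa$ depends on neither $\theta$ nor $n$.*

*Proof.* Use the histogram policy with $k=\lceil\sqrt N\rceil$ and $b=c_2\sqrt N$. Both $b^2$ and $kb$ are of order $N$, while $\log\binom{N'}k=O(\sqrt N\log N')$. A large constant $c_2$ therefore makes $\beta\le\varepsilon_N^2$ in (9). By Lemma 8 and Proposition 6, one block multiplies the MSE by at most a factor $\gamma_N$ satisfying

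$$U_{N'}\le\gamma_N\le e^{c\sqrt N}(H_N+\varepsilon_N),\qquad H_N+\varepsilon_N\le e^{c\sqrt N}L_N. \tag{10}$$

Given a large $n$, take $N=n-3\lceil\sqrt n\rceil$, so that $N'\le n$. Since $L_n\ge L_NL_1^{n-N}$, (10) gives $U_n\le e^{c\sqrt n}L_n$. Increasing $c$ covers small $n$.

Set $\alpha=\inf_MU_M^{1/M}$. By (5) and Proposition 3,
$$L_N^M\le L_{NM}\le U_{NM}\le U_M^N.$$
Hence $L_N\le\alpha^N\le U_N$, and $\alpha\ge L_1\ge1/c$. Substituting these bounds into (10) and using (7) gives
$$\alpha^N\big(e^{-c\sqrt N}-e^{-N}\big)\le H_N\le\alpha^Ne^{c\sqrt N}.$$
This completes part 1, again after increasing $c$ for small $N$.

To see that $\alpha<1$, apply Lemma 8 with a different policy. Let it visit the centers of a uniform partition of $\mathcal X$ into $N=\lceil e^{5b}\rceil^d$ cubes, and take $k=N$. Then $\rho^2\le de^{-10b}$ and
$$\beta\le4NKe^{-b^2/K}+\big(16Ke^{-b/K}\big)^N.$$
Both terms in Lemma 8 tend to $0$ as $b\to\infty$, so some $U_{N'}$ is less than $1$.

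For part 2, the least MSE is at most $U_n\mathsf E|\theta|^2$. The prior dominates a multiple of some $\pi_Q$, so Proposition 3 bounds the MSE below by a constant multiple of $L_n$. Now apply part 1.

For part 3, take the largest $N$ for which the cell bound of Proposition 6 is at most $\kappa$. Then $N^{-1/2}\le c\kappa^{-1/(d+4)}$, and (10) gives $\gamma_N^{1/N'}\le\alpha+c/\sqrt N$. This proves the bound at the start of each block. Within a block the sensor stays within $c2^Ds$ of the current origin, and $\mathsf Es^2$ is at most a constant depending on $N$ times the squared error at the start. That factor is absorbed in $c_\kappa$. □

**Corollary 10.** *Let $Z_n$ have density $e^{-\phi}$ for a polynomial $\phi$, and let $\alpha$ be the factor of the sensor $y=Zx$. For $a>0$, system (2) is second-moment stabilizable if $a<a_*:=\alpha^{-1/2}$, and is not if $a>a_*$. If the nonconstant coefficients of $\phi$ are rational, an algorithm computes $a_*$ to any prescribed accuracy.*

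*Proof.* Put $\theta=X_0$ and $u_{n+1}=\sum_{i<n}a^{-i-1}C_i$. Then $X_n=a^n(\theta-u_{n+1})$, so controllers correspond to policies with $u_1=0$.

If $a>a_*$, part 2 of Theorem 9 forces $\mathsf EX_n^2\to\infty$. If $a<a_*$, part 3 with large $\kappa$ gives $\sum_n\mathsf EX_n^2<\infty$. The sum is then finite for almost every seed, and fixing one gives a deterministic controller.

Recursion (8) involves finitely many densities $\ell(\cdot\mid\overline Q-u)$. For any $\delta>0$, we can compute rational step densities within total variation $\delta$ of them. The replacement changes $\mathsf E'S^2$ by at most $N\delta$ for every policy, and it turns (8) into a finite decision tree. So $H_N$ can be computed to any accuracy, and part 1 of Theorem 9 gives the same for $\alpha$. □

The last argument applies in every dimension, to any sensor of Section II whose densities can be effectively approximated in this way.

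## V. Explicit Values for Gaussian Noise

We now evaluate $\alpha$ in two limits. For a finite measure $p$, write $\mathsf{Var}(p)=\min_a\int|\theta-a|^2\,\mathrm dp$. Constants in this section depend only on $d$ unless stated otherwise.

### A. High Dimension

We combine the Fisher information argument behind the van Trees inequality [9] with Hardy's inequality. For a density $p$ with $\sqrt p\in H^1(\mathbb R^d)$, let $J(p)=4\int|\nabla\sqrt p|^2$. For $d\ge3$ and any $u$, the inequalities of Hardy and Heisenberg [10] state that

$$\int\frac{p(\theta)}{|\theta-u|^2}\,\mathrm d\theta\le\frac{J(p)}{(d-2)^2},\qquad\mathsf{Var}(p)\,J(p)\ge d^2. \tag{11}$$

**Proposition 11.** *For the position sensor with $d\ge3$ and any $\sigma>0$,*

$$1+\frac1{\sigma^2}\le\frac1\alpha\le1+\frac{d^2\sigma^{-2}+2d}{(d-2)^2}.$$

*In particular, $\alpha\to\sigma^2/(1+\sigma^2)$ as $d\to\infty$.*

*Proof.* The linear rule $u_{n+1}=u_n+y_n/(1+\sigma^2)$ multiplies the MSE by $\sigma^2/(1+\sigma^2)$, as in [2]. This gives the left inequality.

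For the right one, take a standard normal prior and any policy. The score $\nabla_x\log\ell(y\mid x)$ has mean zero and mean square $F/|x|^2$, where $F=d^2\sigma^{-2}+2d$. Successive scores are martingale differences, so

$$\mathsf EJ(p_n)=\mathsf EJ(p_{n-1})+F\,\mathsf E|\theta-u_n|^{-2}\le\left(1+\frac F{(d-2)^2}\right)\mathsf EJ(p_{n-1}).$$

Here (11) applies by induction. The function $\sqrt{p_{n-1}}$ is smooth off a finite set and almost surely has a square-integrable gradient, and finite sets are removable for $H^1(\mathbb R^d)$.

By (11) and Jensen's inequality, the MSE is at least $d^2/\mathsf EJ(p_n)$. Part 2 of Theorem 9 finishes the proof. □

### B. Low Noise

Fix $d\ge1$ and let $\tau=\sigma/\sqrt d\to0$. For a standard normal $\xi\in\mathbb R^d$, the moments of the chi-square distribution give

$$\mathsf E\big[|\xi|^2(2-|\xi|^2)^2\big]=d\,\Gamma,\qquad\Gamma:=d^2+2d+4. \tag{12}$$

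Lemma 12 uses a perturbation of the linear rule with one step of memory, of the kind suggested in [2]. Lemma 13 shows that no policy does better to this order.

**Lemma 12.** *For the position sensor, $\alpha\le d\tau^2-\Gamma\tau^4+o(\tau^4)$.*

*Proof.* Fix a smooth function $h$ with compact support in $(0,\infty)$; the error terms may depend on $h$. With $|y_0|=1$, use the rule

$$u_{n+1}=u_n+\left[1+\tau^2h\!\left(\frac{|y_n|}{\tau|y_{n-1}|}\right)\right]y_n.$$

Write $x_n=\theta-u_n$ and

$$r_n=\frac{|x_n|}{\tau|y_{n-1}|},\qquad v_n=\frac{x_n}{|x_n|}+\tau\xi_n,\qquad\zeta_n=\xi_n+\tau h(r_n|v_n|)v_n.$$

Then $x_{n+1}=-\tau|x_n|\zeta_n$ and $r_{n+1}=|\zeta_n|/|v_n|$.

Let $g(r)=2d\,h(r)+2rh'(r)+h(r)^2$, and let $\mathsf E_n$ denote expectation given $\theta$ and the first $n-1$ readings. Gaussian integration by parts in the cross term gives

$$\mathsf E_n|\zeta_n|^2=d+\tau^2g(r_n)+o(\tau^2).$$

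The error is uniform in $r_n$, because $h(r)$ and $rh'(r)$ are bounded, uniformly continuous functions of $\log r$. Also, uniformly,

$$\mathsf E_n\big[|\zeta_n|^2g(r_{n+1})\big]=\bar g+o(1),\qquad\bar g:=\mathsf E\big[|\xi|^2g(|\xi|)\big].$$

The quantity $\Phi_n=|x_n|^2(1+\tau^2g(r_n)/d)$ therefore satisfies

$$\mathsf E_n\Phi_{n+1}=\big(d\tau^2+\tau^4\bar g/d+o(\tau^4)\big)\Phi_n.$$

Since $\Phi_n$ is comparable to $|x_n|^2$, part 2 of Theorem 9 bounds $\alpha$ by this factor.

A second integration by parts, with (12), gives

$$\bar g=\mathsf E\Big[|\xi|^2\big(h(|\xi|)-2+|\xi|^2\big)^2\Big]-d\,\Gamma.$$

The first term can be made arbitrarily small by the choice of $h$. □

**Lemma 13.** *For the position sensor, $\alpha\ge d\tau^2-\Gamma\tau^4-o(\tau^4)$.*

*Proof.* Let $\Lambda=\log(1/\tau)$ and $R=\Lambda^{d+2}$, and let $\widetilde O$ hide powers of $\Lambda$. Consider the densities

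$$e^{-|t|^2/2+\psi(t)}\,\mathbb I(|t|\le\Lambda),\qquad\psi\in C^1,\quad|\nabla\psi|\le\sqrt\tau. \tag{13}$$

Let $\mathcal N$ consist of their translates, dilates and positive multiples. For $p\in\mathcal N$ and a sensor at $u$, let $p_z(\theta)$ be the joint density of $\theta$ and the measurement $z$ in (1).

We claim that there is a $\lambda=d\tau^2-\Gamma\tau^4-o(\tau^4)$, independent of $p$ and $u$, such that each $p_z$ dominates a finite, possibly empty, sum of measures $q_{z,i}\in\mathcal N$ with

$$\int\sum_i\mathsf{Var}(q_{z,i})\,\mathrm dz\ge\lambda\,\mathsf{Var}(p). \tag{14}$$

The risk of a fixed policy is linear and monotone in the prior. By induction, (14) therefore implies that every $n$-step policy has risk at least $\lambda^n\mathsf{Var}(p)$ for every $p\in\mathcal N$. Theorem 9 then gives $\alpha\ge\lambda$.

To prove (14), we may assume by scaling that $p$ is a probability density of the form (13). On its support it is $1+\widetilde O(\sqrt\tau)$ times the standard normal density. Its mean is thus $\bar\theta=\widetilde O(\sqrt\tau)$, and $\mathsf{Var}(p)=d+o(1)$.

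1) *Suppose $|u|\le R$.* For $z\ne u$ with $|z|\le\Lambda-1$, put $s=\tau|z-u|$ and $\omega=(z-u)/|z-u|$. Let $q_z$ be the restriction of $p_z$ to $|\theta-z|\le\Lambda s$. For other $z$ use the empty sum.

In the variable $t=(\theta-z)/s$, the density of $q_z$ is proportional to

$$p(z+st)\,|\omega+\tau t|^{-d}\exp\left(-\frac{|t|^2}{2|\omega+\tau t|^2}\right).$$

Writing this as $e^{-|t|^2/2+\psi_z(t)}$ and differentiating,

$$\nabla\psi_z(t)=\tau\big(|t|^2\omega+2(\omega\cdot t)t-d\omega\big)-sz+\widetilde O(\tau^{3/2}).$$

This is $\widetilde O(\tau)$, so $q_z\in\mathcal N$.

By the divergence theorem, $t$ and $\nabla\psi_z(t)$ have the same mean under the normalized $q_z$, up to a boundary term smaller than every power of $\tau$. That mean is $2\tau\omega-sz+\widetilde O(\tau^{3/2})$. Hence the mean of $\theta-z$ is

$$\tau^2\big(2(z-u)-|z-u|^2z\big)+\widetilde O(\tau^{5/2}). \tag{15}$$

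The restrictions retain every outcome with $|\theta|\le\Lambda-2$ and $|\xi|\le\Lambda/2$. The discarded probability is therefore smaller than every power of $\tau$, and $z=\theta+\widetilde O(\tau)$ on the retained part.

Now $\mathsf{Var}(q_z)$ is the second moment about $z$, less the mass of $q_z$ times the squared norm of (15). Since $\mathsf E|z-\theta|^2=d\tau^2\,\mathsf E|\theta-u|^2$, we obtain

$$\int\mathsf{Var}(q_z)\,\mathrm dz=d\tau^2\big(\mathsf{Var}(p)+|u-\bar\theta|^2\big)-\tau^4P(u)+\widetilde O(\tau^{9/2}),$$

where $P(u)=\mathsf E\big|2(\xi-u)-|\xi-u|^2\xi\big|^2$ is a polynomial and $P(0)=d\,\Gamma$ by (12).

If $|u|\le\tau^{1/4}$, then $P(u)=d\,\Gamma+o(1)$ and (14) follows. Otherwise $d\tau^2|u-\bar\theta|^2\ge\tau^{5/2}/4$, which exceeds $\tau^4P(u)=\widetilde O(\tau^4)$, and (14) follows again.

2) *Suppose $|u|>R$.* Pack $[0,1]^d$ with at least $(2\tau R)^{-d}$ disjoint cubes $Q$ of side $\tau R$. For one such cube, let $r=|\overline Q-u|\ge R/2$.

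If $\theta\in Q$ and $|z-\overline Q|\le\tau r$, then $|\theta-u|\in[r/2,2r]$ and $|z-\theta|\le(1+\sqrt d)\tau r$. So $p_z(\theta)\ge(\tau r)^{-d}/c$, and hence $\int\inf_Qp_z\,\mathrm dz\ge1/c$.

On $Q$, the density $p_z$ dominates a truncated normal in $\mathcal N$ with peak $\inf_Qp_z$ and scale $\tau R/2\Lambda$. Its $\mathsf{Var}$ is at least $(\tau R/\Lambda)^{d+2}\inf_Qp_z/c$. Summing over the cubes and integrating, the left side of (14) is at least

$$\frac{\tau^2R^2}{c\Lambda^{d+2}}=\frac{\tau^2\Lambda^{d+2}}c.$$

For small $\tau$ this exceeds $d\tau^2\,\mathsf{Var}(p)$. □

**Theorem 14.** *For the position sensor in any fixed dimension, as $\sigma\to0$,*

$$\frac1\alpha=\frac1{\sigma^2}+1+\frac2d+\frac4{d^2}+o(1).$$

*In particular, the threshold of (2) with $Z_n\sim N(1,\sigma^2)$ satisfies $a_*^2=\sigma^{-2}+7+o(1)$.*

*Proof.* Lemmas 12 and 13 give $\alpha=\sigma^2-\Gamma\sigma^4/d^2+o(\sigma^4)$, which we invert. For $d=1$, the readings $x+\sigma|x|\xi$ and $Zx$ have the same law, so Corollary 10 applies. □

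## VI. Conclusions and Future Work

For sensors whose noise scales with range, contraction of the MSE need not be assumed. An optimal factor exists, it does not depend on the prior within the class of Theorem 9, and finite-horizon problems determine it with a known error. A histogram filter of bounded size comes arbitrarily close to it. In one dimension this gives matching upper and lower bounds for the second-moment problem of [2], along with the exact gain of nonlinear over linear control at low noise.

Several questions remain. We have no closed form for $\alpha$ at fixed $\sigma$ and $d$. Solving (8) directly takes time at least exponential in $N$, so the cell bound limits the size of the belief and not the cost of planning. We do not know whether the exponent $1/(d+4)$ is optimal, or whether (2) is stabilizable at $a=a_*$. Finally, the selection phase uses the light upper tail of the readings, and sensors with heavier tails need another argument.
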